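# Learning Robust Decisions Without Learning the Uncertainty Set: Nearly Tight Sample Complexity for Log-Concave Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Context matching often leaves a planner with far fewer historical scenarios than uncertain quantities. Such data cannot determine the uncertainty set, but we show that they can determine a nearly optimal robust decision. We study two-stage linear programs with fixed continuous recourse, $m$ recourse constraints with random right-hand sides, and $\ell$ binary first-stage variables. The target set is the mean–covariance ellipsoid of the unknown law, with radius $\rho\ge1$. The benchmark is the affinely adjustable robust counterpart at radius $(1+\eta)\rho$, assumed feasible. For every log-concave law, $\widetilde O((1+\ell)/\eta^2)$ scenarios suffice to find, with high probability, a decision that is robust on the whole target ellipsoid and costs no more than the benchmark. The bound is polylogarithmic in $m$, does not involve the number of continuous variables, and is optimal up to logarithms. Log-concavity enters only through a moment comparison, so the theorem also gives bounds for discrete and heavy-tailed laws that satisfy one. In contrast, on some continuous instances, a learned uncertainty set that certifies every decision it accepts needs $\Omega(m)$ scenarios to have bounded conservatism. With $\alpha$-dimensional contexts, log-concave conditional laws, and relatively Lipschitz conditional moments, the minimax number of context–scenario pairs is $\widetilde\Theta((1+\ell)\eta^{-2-\alpha})$.

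## 1 Introduction

Contextual two-stage robust optimization protects a first-stage decision against the outcomes that are plausible given side information. The usual procedure learns an uncertainty set from historical pairs and then optimizes against it (Chenreddy et al., 2022). Only histories with similar contexts are informative, so the effective sample is small.

CUB-RO (Anonymous, 2027) makes this difficulty concrete. It retrieves $K$ matched scenarios and surrounds each with a ball. Its unit-commitment experiment uses ten trajectories in 144 dimensions. Its convergence theorem, however, passes through approximation of the conditional support and contains the term $(\log K/K)^{1/m_Z}$, where $m_Z$ is the dimension of that support. Making this term small takes exponentially many scenarios. Even a covariance estimate takes at least as many scenarios as there are dimensions.

We ask how many matched scenarios the *decision* requires. We take the conditional mean–covariance ellipsoid as the target and measure conservatism by the relative increase in its radius. For log-concave right-hand sides, the answer is governed by the binary first-stage variables. The rest of the model enters only through logarithms.

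Our algorithm, Bag-and-Commit, solves robust problems over low-rank sample ellipsoids and averages the solutions. It commits half of the remaining decision to this average and repeats with new data. The average need not be robust. The main step of the proof shows that committing to it leaves a robust completion available at no additional cost.

The contributions are as follows.

- We bound the sample size needed to match the known-moment affinely adjustable optimum up to a factor $1+\eta$ in radius. The bound holds under a single moment condition and is $\widetilde O((1+\ell)/\eta^2)$ for log-concave laws (Theorem 3).
- For log-concave laws, the decision also competes with arbitrary nonlinear recourse, after a polylogarithmic inflation of the noise (Corollary 4).
- We extend the upper bound to imperfect context matching and prove lower bounds that match for log-concave laws up to logarithms (Theorems 5 and 6). We also show that certifying all decisions through one learned set can take linearly many scenarios (Corollary 7).

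## 2 Related work

**Learning uncertainty sets.** Statistical guarantees for data-driven robust optimization often come from confidence regions for moments or distributions (Delage & Ye, 2010; Bertsimas et al., 2018). Sample robust optimization uses neighborhoods of observed scenarios (Bertsimas et al., 2022), and CUB-RO selects such neighborhoods by context. The closest dimension-free result is that of Hong et al. (2021). Their calibration step guarantees feasibility with a sample size independent of dimension, but that sample size does not guarantee nearly optimal cost. We control both feasibility and cost over a nonparametric class of laws.

**Scenario optimization.** Classical guarantees for convex programs with $n$ variables and violation probability $\epsilon$ use order $n/\epsilon$ scenarios (Campi & Garatti, 2008). Recent refinements replace $n$ by the number of scenarios that determine the solution (Calafiore, 2026). Scaling the scenarios improves the dependence on $\epsilon$ (Nemirovski & Shapiro, 2006). Parametric methods depend on the number of unknown parameters (Lam & Li, 2019), and margin bounds depend on norms of the data and decisions (Lauer, 2023). Our bound contains no norms or condition numbers.

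**Averaging and polynomial methods.** Bagging (Breiman, 1996) has been applied to stochastic programs (Anderson & Nguyen, 2019; Birge, 2023) and is known to provide stability (Soloff et al., 2024). Shalev-Shwartz et al. (2010) showed that convex problems can be learnable without uniform convergence. Our proof borrows three tools: the Hoeffding decomposition (Efron & Stein, 1981), interpolation at square nodes as in the dual polynomial for OR (Špalek, 2008), and the Hölder argument behind level-one inequalities (O'Donnell, 2014). To our knowledge, their use to justify partial commitment to a bagged decision is new.

## 3 Preliminaries

**Two-stage model.** Let $\mathcal P\subset\mathbb R^n$ be a polytope and let $\mathcal X=\{x\in\mathcal P:x_1,\dots,x_\ell\in\{0,1\}\}$. Write $\mathcal X_a$ for the slice with binary part $a$. A decision $x$ costs $c^\top x$, and it *covers* a scenario $z\in\mathbb R^m$ if

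$$Tx+Wy\ge z\quad\text{for some }y. \tag{1}$$

Recourse costs are included through a bounded first-stage epigraph variable. Sign constraints on $y$ count among the $m$ rows. The random right-hand side $Z$ can be any affine image of the physical uncertainty, so its covariance may be singular.

**Target set and protected decisions.** Let $Z$ have unknown mean $\mu$ and covariance $\Sigma$. Put

$$\sigma(g)=(g^\top\Sigma g)^{1/2},\qquad \mathcal E(r)=\{\mu+\Sigma^{1/2}u:\|u\|_2\le r\}.$$

For a set $\mathcal U$, let $\mathcal A(\mathcal U)$ consist of those $v\in\mathbb R^m$ for which some affine policy satisfies $v+Wy(z)\ge z$ on $\mathcal U$. Abbreviate $\mathcal A(r)=\mathcal A(\mathcal E(r))$. Explicitly, $v\in\mathcal A(r)$ if and only if there are $y_0$ and $Y$ with

$$w_j:=(v+Wy_0-\mu)_j\ \ge\ r\,\sigma(g_j)\quad\text{for all }j, \tag{2}$$

where $g_j^\top$ is row $j$ of $I-WY$. We call $x$ *$r$-protected* if $Tx\in\mathcal A(r)$. The affinely adjustable robust counterpart (Ben-Tal et al., 2004) has value

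$$\mathrm{OPT}(r)=\min\{c^\top x:x\in\mathcal X\text{ is }r\text{-protected}\}.$$

A decision $x\in\mathcal X$ is **$(\rho,\eta)$-optimal** if it is $\rho$-protected and $c^\top x\le\mathrm{OPT}((1+\eta)\rho)$. The learner outputs only $x$. The affine policy is a certificate, since in operation one solves (1) after observing $z$.

**Normalization.** We assume that $\pi^\top W=0$ for some strictly positive $\pi$. Otherwise, Stiemke's lemma gives $y$ with $0\ne Wy\ge0$. The rows where $Wy$ is positive can then be satisfied for free, so we delete them and repeat. Deletion does not change protection, because an ellipsoid has an affine section over each of its projections.

The sets $\mathcal A(\mathcal U)$ are convex, upward closed, decreasing in $\mathcal U$, and invariant under translation by $\operatorname{range}W$. For ellipsoids they are closed: the identity $\pi^\top w=\pi^\top(v-\mu)$ bounds $w$ in (2), and hence bounds $r(I-WY)\Sigma^{1/2}$. All feasible sets below are semialgebraic, and we use measurable selections from them.

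**Moment condition.** We assume that, for some $p\ge4$ and $\kappa\ge1$,

$$\|g^\top(Z-\mu)\|_{L^p}\le\kappa\,\sigma(g)\quad\text{for all }g. \tag{3}$$

Every log-concave law satisfies (3) for every $p\ge4$ with $\kappa=Cp$ (Borell, 1974). Throughout, $C$ and $c_0$ denote positive absolute constants that may change between statements. The notation $\widetilde O$ hides powers of $\log M$, with $M$ defined in (5).

## 4 Motivation: Averaging decisions that overfit

Consider minimizing $x_0\ge0$ over $a\in[-1,1]^d$, where covering $\xi\in\mathbb R^d$ means

$$\|\xi+\Omega a\|_1-\Omega d\le x_0. \tag{4}$$

This is an instance of (1) with $2d+1$ rows: $y_j\ge\pm(\xi_j+\Omega a_j)-\Omega$ and $\sum_jy_j\le x_0$. When $\|\xi\|_\infty\le\Omega$, the policy $y_j=a_j\xi_j$ satisfies the first $2d$ rows.

Let $\xi$ be isotropic and $\Omega\ge\rho$. Let $\mathcal U\subseteq[-\Omega,\Omega]^d$ lie in the span of $K$ observations. Intersect the cube $[-1,1]^d$ with the orthogonal complement of this span, and take a vertex $a$. It has at most $K$ fractional coordinates, and $(a,0)$ is robustly optimal for $\mathcal U$.

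At the scenario $\xi=\rho a/\sqrt d$, which has norm at most $\rho$, the left side of (4) is at least $\rho(d-K)/\sqrt d-K\Omega$. This is positive when $K\Omega\ll\sqrt d$. An optimal solution can therefore fit the observed directions and fail on the true ellipsoid.

The solution $(-a,0)$ is also optimal, and the average $(0,0)$ covers all of $[-\Omega,\Omega]^d$. Section 5 turns this cancellation into a general method. Section 6 shows that when $a$ must be binary, the same example requires many scenarios.

## 5 Methodology

### 5.1 Bagging with partial commitment

Fix $\rho\ge1$, $\eta\in(0,1]$, and $\delta\in(0,1/2]$. For large absolute constants $C_0$ and $C_1$, set

$$\begin{gathered}M=\frac{m(\ell+2)}{\eta\delta},\quad R=\lceil C_0\log M\rceil,\quad \tau=2^{-R},\quad k=36R^2,\quad J=\ell+R,\\ \gamma=\frac{\eta}{12(R+2)},\qquad b=\left\lceil C_1\kappa^4p\,\tau^{-8/p}\gamma^{-2}\right\rceil .\end{gathered} \tag{5}$$

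For $-1\le t\le R$, define

$$r_t=(1-6\gamma)^{t+1}(1+\eta)\rho,\qquad r_t'=(1-2\gamma)r_t.$$

All these radii are at least $(1-\eta/2)(1+\eta)\rho\ge\rho$, and $(1-4\gamma)r'_t\ge r_{t+1}$.

A *batch* $B$ consists of $b$ independent scenarios. Write $\hat\mu$, $\hat\Sigma$, and $\hat\sigma$ for its empirical moments, normalized by $1/b$. Define $\mathcal A_B(r)$ by (2) with these moments in place of the true ones. The matrix $\hat\Sigma$ has rank below $b$, so it can be far from $\Sigma$. Nevertheless, protection transfers in both directions.

**Proposition 1 (Transfer between a batch and the population).** *Assume (3) and let $r\ge1$.*

*(a) If $v\in\mathcal A(r)$ is fixed, then $\Pr\{v\notin\mathcal A_B((1-2\gamma)r)\}\le m\tau^2$.*

*(b) Let $v$ be a bounded random vector that may depend on $B$ and on other randomness. If $v\in\mathcal A_B(r)$ on an event $E$ with $\Pr(E)\ge1/2$, then $\mathbb E[v\mid E]\in\mathcal A((1-4\gamma)r)$.*

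Part (b) concerns an expectation over unobserved batches, which the learner cannot compute. The next result relates such expectations to an average that it can compute.

Observe two batches for each of $k$ slots. A *bag* fills every slot with one of its two batches, chosen uniformly and independently. Let $A$ be a function of a bag. For $0\le h\le k$, replace a uniformly random set of $h$ slots by fresh independent batches. Let $u_h$ be the resulting expectation of $A$, conditional on the observed batches. Thus $u_0$ is the ordinary bagged average.

**Proposition 2 (Half-commitment identity).** *Let $k=4D^2$ for a positive integer $D$. There are probability vectors $\lambda,\lambda'$ on $\{1,\dots,k\}$, depending only on $D$, such that for every batch distribution and every measurable $A$ with values in $[0,1]$,*

$$\mathbb E\Big(\tfrac12u_0+\tfrac12\sum_{h\ge1}\lambda'_hu_h-\sum_{h\ge1}\lambda_hu_h\Big)^2\le2^{-D}. \tag{6}$$

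Each $u_h$ with $h\ge1$ averages over a fresh batch, so Proposition 1(b) can certify it. By (6), half of $u_0$ can then be completed to a protected point. We commit to this half and learn the completion recursively.

**Algorithm 1 (Bag-and-Commit).**

1. *Fix the binary part and the budget.* Draw $J$ batches. Minimize $c^\top x$ over $x\in\mathcal X$ subject to $Tx\in\mathcal A_B(r'_{-1})$ for each of them. Keep only the optimal value $\theta$ and the binary part $a$ of a minimizer.

2. *Form the search region.* Let $z_0$ be the mean of a new batch, and define the polytope
$$\mathcal V=\{Tx+Wy:\ x\in\mathcal X_a,\ c^\top x\le\theta,\ Tx+Wy\ge z_0\}.$$
Let $\Delta_j=\max_{v\in\mathcal V}(v-z_0)_j$. Choose a maximizer for each $j$, and let $v^\circ$ be their average.

3. *Bag and commit.* For $t=0,\dots,R-1$, draw $2k$ new batches and put
$$F_t(v)=\sum_{i<t}2^{-i-1}\hat v_i+2^{-t}v+2t\tau\Delta. \tag{7}$$
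The solution of a bag is the minimum-norm $v\in\mathcal V$ with $F_t(v)\in\mathcal A_B(r'_t)$ for every batch $B$ in the bag. If there is none, its solution is $v^\circ$. Let $\hat v_t$ be the average solution of $\tau^{-3}$ independently drawn bags.

4. *Return a decision.* Put $\zeta=m(2R+1)\tau$ and
$$\bar v=\sum_{t<R}2^{-t-1}\hat v_t+\tau v^\circ,\qquad \hat v=(1-\zeta)\bar v+\zeta v^\circ\in\mathcal V.$$
Return $\hat x\in\mathcal X_a$ with $c^\top\hat x\le\theta$ and $\hat v-T\hat x\in\operatorname{range}W$.

The algorithm reports failure if Step 1 or Step 2 is infeasible.

### 5.2 Decision bounds

**Theorem 3 (Sample complexity).** *Assume (3) and $\mathrm{OPT}((1+\eta)\rho)<\infty$. With probability at least $1-\delta$, Algorithm 1 returns a $(\rho,\eta)$-optimal decision. The number of independent scenarios it uses is*

$$K\le C\kappa^4p\,M^{C/p}\,\frac{(\ell+\log^3M)\log^2M}{\eta^2}. \tag{8}$$

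*For log-concave laws, the choice $p=\max\{4,\log M\}$ gives*

$$K\le C\eta^{-2}(\ell+\log^3M)\log^7M.$$

For a continuous model with log-concave uncertainty, the observations span a subspace of polylogarithmic dimension. The returned decision nevertheless covers the entire true ellipsoid, whose dimension can be $m$.

The benchmark in Theorem 3 uses affine recourse. This restriction can be removed at a polylogarithmic price.

**Corollary 4 (Comparison with arbitrary recourse).** *Let $Z$ be log-concave, let $\epsilon\in(0,1/2)$, and put $\Lambda=C\log(2m)\log(2m/\epsilon)$. Suppose that $x^\star\in\mathcal X$ covers $\mu+\Lambda(Z-\mu)$ with probability at least $1-c_0$. Then Algorithm 1, with $\eta=1$ and a suitable $\rho$, uses $\widetilde O(1+\ell)$ scenarios, regardless of $\epsilon$. With probability at least $1-\delta$, its output satisfies*

$$\Pr\nolimits_Z\{\hat x\text{ covers }Z\}\ge1-\epsilon,\qquad c^\top\hat x\le c^\top x^\star.$$

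Some inflation is unavoidable. Consider minimizing $x$ subject to $x\ge z$. The standard Laplace law and its restriction to $|z|\le\log(10K)$ give $K$-sample distributions within total variation $0.1$. Achieving both conclusions for both laws with confidence $3/4$ forces $\Lambda\ge\log(1/(2\epsilon))/\log(10K)$.

We next allow imperfect context matching. Let $(S_i,Z_i)_{i\le N}$ be i.i.d. pairs, let $d_S$ be a metric on contexts, and fix a query $s$. Subscripts denote conditional moments. Assume that, for some $c_S>0$ and $L_S\ge1$,

$$\Pr\{d_S(S,s)\le h\}\ge c_Sh^\alpha\qquad(0<h\le1), \tag{9}$$

$$\max\{|g^\top(\mu_{s'}-\mu_s)|,\ |\sigma_{s'}(g)-\sigma_s(g)|\}\le L_S\,d_S(s',s)\,\sigma_s(g), \tag{10}$$

where (10) holds for all $g$ and all $s'$ within distance one of $s$.

**Theorem 5 (Contextual decisions).** *Assume (9) and (10), and let the conditional laws within distance one of $s$ satisfy (3). Suppose $\mathrm{OPT}((1+\eta)\rho)<\infty$ for the conditional law at $s$. A $(\rho,\eta)$-optimal decision for that law can be found with probability at least $1-\delta$ whenever*

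$$N\ge Cc_S^{-1}(10L_S/\eta)^\alpha\,\overline K,$$

*where $\overline K$ is a bound of the form (8). For log-concave conditional laws and fixed $c_S,L_S,\alpha$, it suffices to have $N=\widetilde O((1+\ell)\eta^{-2-\alpha})$.*

### 5.3 Solving the problem without an adversarial search

By (2), each condition $v\in\mathcal A_B(r)$ is second-order cone representable. Algorithm 1 therefore solves one mixed-integer second-order cone program with $\ell$ binary variables, followed by $M^{O(1)}$ continuous ones. Each has size polynomial in the model dimensions and $K$. The algorithm never maximizes recourse cost over an uncertainty set. Context is used only to retrieve the scenarios.

## 6 Lower bounds

**Theorem 6 (Binary variables require data).** *Let $\ell\ge0$, $\rho\ge1$, and $\eta>0$. There is an instance with at most $\ell$ binary variables and $m\le2\ell+1$ rows with the following property. Any learner that returns a $(\rho,\eta)$-optimal decision with probability at least $3/4$, for every Gaussian law with a feasible benchmark, needs*

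$$K\ge c_0\,\frac{1+\ell}{\log(1+\eta^2)}.$$

*For $\eta\le1$ and integer $\alpha\ge1$, the contextual problem with Gaussian conditional laws and $c_S=L_S=1$ needs $N\ge c_0\,2^{-\alpha}(1+\ell)\eta^{-2-\alpha}$.*

Gaussian laws are log-concave, so the log-concave bounds in Theorems 3 and 5 are optimal up to logarithms.

A learned uncertainty set is normally meant to certify every decision that is robust against it. This requirement is expensive even when all decisions are continuous.

**Corollary 7 (Certifying sets require linearly many scenarios).** *Consider the continuous instance (4) with $d\ge20$, $\Omega=(1+\eta)\rho$, and $0\le x_0\le\Omega\sqrt d$. Let a rule, which may know the instance, map $K$ scenarios to a set $\mathcal U$. Suppose that for every Gaussian law:*

*(i) with probability at least $0.9$, every decision that covers all of $\mathcal U$ is $\rho$-protected;*

*(ii) each fixed $(1+\eta)\rho$-protected decision covers all of $\mathcal U$ with probability at least $0.9$.*

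*Then $K\ge c_0\,m/\log(1+\eta^2)$, where $m=2d+1$.*

The corollary places no restriction on the geometry of $\mathcal U$. It applies to ellipsoids, unions of local balls, and images of generative models.

## 7 Conclusion

For linear recourse with log-concave right-hand sides, matching the affinely adjustable optimum on the true ellipsoid takes $\widetilde\Theta((1+\ell)/\eta^2)$ scenarios. Continuous variables can be learned by averaging and partial commitment, so the uncertainty dimension enters only through logarithms.

The results concern fixed continuous recourse and right-hand-side uncertainty. They target a moment ellipsoid and do not estimate the conditional support. We have not optimized the constants or logarithmic powers, report no experiments, and make no claim about a sample as small as ten. For fixed $p$, we do not know whether the factor $M^{C/p}$ in (8) is necessary.

## A Supplementary method and theory

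Vector inequalities and absolute values are coordinatewise. We take $C_0$ in (5) large enough that

$$2m(k+J)\tau\le1,\qquad m(2R+1)\sqrt\tau\le\gamma,\qquad 10m(R+1)\tau\le\delta. \tag{11}$$

### A.1 Transfer between a batch and the population

For a fixed $g$, define

$$e(g)=\max\left\{\frac{|g^\top(\hat\mu-\mu)|}{\sigma(g)},\ \left|\frac{\hat\sigma(g)^2}{\sigma(g)^2}-1\right|\right\}.$$

If $\sigma(g)=0$, both empirical errors vanish almost surely, and we set $e(g)=0$.

For centered i.i.d. variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|b^{-1}\sum_i\xi_i\|_{L^q}\le C\sqrt{q/b}\,\|\xi_1\|_{L^q}$ (Ren & Liang, 2001). Apply it to $g^\top(Z_i-\mu)$ with $q=p$, and to their centered squares with $q=p/2$. By (3) and the choice of $b$,

$$\|e(g)\|_{L^{p/2}}\le C\kappa^2\sqrt{p/b}\le\gamma\tau^{4/p}.$$

Markov's inequality gives

$$\Pr\{e(g)>\gamma\}\le\tau^2. \tag{12}$$

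Let $\omega$ be any random weight with $0\le\omega\le\tau^{-2}$ and $\mathbb E\omega\le1$. Its norm in the dual of $L^{p/2}$ is at most $\tau^{-4/p}$, so Hölder's inequality gives

$$\mathbb E[\omega\,e(g)]\le\gamma. \tag{13}$$

**Proof of Proposition 1(a).** Keep the policy that certifies (2). By (12), all its rows satisfy $e(g_j)\le\gamma$ except with probability $m\tau^2$. Its slack in row $j$ at $\hat\mu$ is then at least

$$(r-\gamma)\sigma(g_j)\ge\frac{1-\gamma}{1+\gamma}\,r\,\hat\sigma(g_j)\ge(1-2\gamma)r\,\hat\sigma(g_j).\qquad\square$$

**Proof of Proposition 1(b).** Write $\mathbb E'$ for expectation conditional on $E$. On $E$, choose a certifying policy. It has slack $w=v+Wy_0-\hat\mu$ and matrix $G=I-WY$, whose rows satisfy $r\hat\sigma(g_j)\le w_j$. The vector $w\ge0$ is integrable because $\pi^\top w=\pi^\top(v-\hat\mu)$.

Put $\bar w=\mathbb E'w$ and $\tilde\mu=\mathbb E'\hat\mu$. Then $\bar w=\mathbb E'v+W\bar y-\tilde\mu$ for some $\bar y$. We construct a policy slope that this average slack can support.

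Let $E_1=E\cap\{w\le(m/\gamma)\bar w\}$. Markov's inequality gives $\Pr(E_1\mid E)\ge1-\gamma$. Define

$$\tilde\Sigma=\mathbb E'[\mathbf 1_{E_1}\hat\Sigma],\qquad H=\mathbb E'[\mathbf 1_{E_1}G\hat\Sigma].$$

The second expectation exists because $|g_j^\top\hat\Sigma f|\le w_j\hat\sigma(f)/r$ for every $f$.

Applying (13) with $\omega=\mathbf 1_{E_1}/\Pr(E)$ gives $\tilde\Sigma\succeq(1-2\gamma)\Sigma$. Since $\ker\Sigma\subseteq\ker\hat\Sigma$ almost surely, $\tilde\Sigma$ and $\Sigma$ have the same range.

Next apply (13) with $\omega=w_j\mathbf 1_{E_1}/(\bar w_j\Pr(E))$. This weight has mean at most one and is bounded by $2m/\gamma\le\tau^{-2}$. For every fixed $f$, we obtain

$$(Hf)_j\le\frac1r\,\mathbb E'[\mathbf 1_{E_1}w_j\hat\sigma(f)]\le\frac{1+\gamma}{r}\,\bar w_j\,\sigma(f). \tag{14}$$

If $\bar w_j=0$, then $w_j=0$ almost surely on $E$, and (14) is immediate.

The columns of $\tilde\Sigma-H$ lie in $\operatorname{range}W$, so $H=\tilde\Sigma-WU$ for some matrix $U$. Set $\bar Y=U\tilde\Sigma^+$, where $+$ denotes the pseudoinverse. Let $\bar G=I-W\bar Y$ have rows $\bar g_j^\top$. Equality of the ranges gives

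$$\bar G\Sigma^{1/2}=H\tilde\Sigma^+\Sigma^{1/2}.$$

For a unit vector $u$, the vector $f=\tilde\Sigma^+\Sigma^{1/2}u$ satisfies $\sigma(f)\le(1-2\gamma)^{-1}$. Maximizing (14) over these $f$ yields

$$\bar w_j\ge\frac{1-2\gamma}{1+\gamma}\,r\,\sigma(\bar g_j)\ge(1-3\gamma)r\,\sigma(\bar g_j).$$

The vectors $\bar g_j$ are deterministic. Hence (13) with $\omega=\mathbf 1_E/\Pr(E)$ gives $|\bar g_j^\top(\tilde\mu-\mu)|\le\gamma\sigma(\bar g_j)$.

For the vector $\mathbb E'v$, use the policy $y(z)=\bar y+\bar Y(z-\tilde\mu)$. Its slack at $\mu$ is $\bar w-\bar G(\mu-\tilde\mu)$, whose coordinate $j$ is at least $(1-4\gamma)r\sigma(\bar g_j)$. This is (2). $\square$

### A.2 The half-commitment identity

**Proof of Proposition 2.** Take the nodes $h_0=1$ and $h_i=4i^2$ for $1\le i\le D$. Lagrange interpolation gives weights $a_i$ with $P(0)=\sum_{i=0}^Da_iP(h_i)$ for every polynomial $P$ of degree at most $D$. The weights sum to one, and $a_0=\prod_{i\ge1}4i^2/(4i^2-1)>0$. For $i\ge1$,

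$$|a_i|=\frac1{4i^2-1}\prod_{\substack{1\le j\le D\\j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{4i^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{4i^2-1}.$$

Since $\sum_{i\ge1}2/(4i^2-1)=1$, the negative weights have total mass $n_-\le1$.

Regard the positive and negative parts $a^+,a^-$ as measures on the nodes, and let $\mathbf e_1$ be the unit mass at $1$. Define

$$\lambda=\tfrac12\big(a^++(1-n_-)\mathbf e_1\big),\qquad\lambda'=a^-+(1-n_-)\mathbf e_1.$$

Both are probability vectors. The functional

$$\mathcal L(P)=\tfrac12P(0)+\tfrac12\sum_h\lambda'_hP(h)-\sum_h\lambda_hP(h)$$

vanishes on polynomials of degree at most $D$. Moreover, $|\mathcal L(P)|\le1$ whenever $P$ maps $\{0,\dots,k\}$ into $[0,1]$.

Write the Hoeffding decomposition as $A=\sum_{I\subseteq[k]}A_I$. Here $A_I$ depends only on the slots in $I$, integrates to zero in each of them, and $\sum_I\mathbb EA_I^2=\mathbb EA^2\le1$.

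Let $\hat A_I$ be the average of $A_I$ over the $2^{|I|}$ choices of observed batches. Any two distinct terms in these averages, for the same or different $I$, depend on different sets of independent batches. Integrating a batch that appears in only one of them shows that they are orthogonal. Therefore the $\hat A_I$ are orthogonal, and

$$\mathbb E\hat A_I^2=2^{-|I|}\,\mathbb EA_I^2.$$

The term $A_I$ averages to zero if any slot in $I$ is fresh. Consequently,

$$u_h=\sum_I\phi_{|I|}(h)\hat A_I,\qquad \phi_j(h)=\prod_{i=0}^{j-1}\frac{k-h-i}{k-i}.$$

The value $\phi_j(h)$ is the probability that a random $h$-set avoids a fixed $j$-set. It lies in $[0,1]$ and is a polynomial of degree $j$ in $h$. The left side of (6) thus equals

$$\sum_{|I|>D}\mathcal L(\phi_{|I|})^2\,2^{-|I|}\,\mathbb EA_I^2\le2^{-D}.\qquad\square$$

### A.3 Correctness of Bag-and-Commit

**Proof of Theorem 3.** The algorithm uses $b(J+1+2kR)$ scenarios, which gives (8). We prove correctness in four steps.

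*Step 1: the binary part and budget are adequate.* Apply Proposition 1(a) to an optimizer at radius $r_{-1}=(1+\eta)\rho$. Except with probability $Jm\tau^2$, the first program is feasible and

$$\theta\le\mathrm{OPT}((1+\eta)\rho). \tag{15}$$

For each binary vector $a$, let $\theta_a$ be the minimum cost of an $r_0$-protected point of $\mathcal X_a$, or $+\infty$ if there is none. Let $E_a$ be the event that a single batch $B$ admits $x\in\mathcal X_a$ with $Tx\in\mathcal A_B(r'_{-1})$ and $c^\top x<\theta_a$.

Suppose $\Pr(E_a)\ge1/2$. By Proposition 1(b), the conditional mean of such an $x$ is an $r_0$-protected point of $\mathcal X_a$. It costs less than $\theta_a$, a contradiction. Hence $\Pr(E_a)<1/2$.

The probability that some $E_a$ occurs for all $J$ batches is therefore at most $2^{\ell-J}=\tau$. Outside this event, the selected $a$ satisfies $\theta_a\le\theta$.

*Step 2: the search region contains a protected point.* Condition on a successful Step 1, and choose an $r_0$-protected $x\in\mathcal X_a$ with $c^\top x\le\theta$. By Proposition 1(a), it covers $z_0$ except with probability $m\tau^2$. Then some $Tx+Wy$ belongs to $\mathcal V\cap\mathcal A(r_0)$. This is the case $t=0$ of the invariant

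$$F_t(v)\in\mathcal A(r_t)\quad\text{for some }v\in\mathcal V. \tag{16}$$

The polyhedron $\mathcal V$ is bounded, since $v\ge z_0$ and $\pi^\top v=\pi^\top Tx$ on it. By construction,

$$z_0\le v\le z_0+\Delta\quad(v\in\mathcal V),\qquad v^\circ\ge z_0+\Delta/m. \tag{17}$$

*Step 3: each commitment preserves the invariant.* Condition on everything before round $t$, and fix a witness $v^*$ for (16). The bag solution is now a fixed function $A$ with values in $\mathcal V$. Its averages $u_h$ also lie in $\mathcal V$.

We use Proposition 2 with $D=3R$, so that $2^{-D}=\tau^3$. Put $v'=\sum_h\lambda'_hu_h\in\mathcal V$, and consider three events.

- All $2k$ observed batches satisfy $F_t(v^*)\in\mathcal A_B(r'_t)$. This fails with probability at most $2km\tau^2\le\tau$.
- We have $|\frac12u_0+\frac12v'-\sum_h\lambda_hu_h|\le\tau\Delta/2$. Apply (6) and Markov's inequality to each coordinate, rescaled using (17). The failure probability is at most $4m\tau$.
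- We have $|\hat v_t-u_0|\le\tau\Delta$. By Chebyshev's inequality over the $\tau^{-3}$ bags, this fails with probability at most $m\tau$.

Fix observed batches for which the first event holds, and fix $h\ge1$. In the experiment defining $u_h$, let $E$ be the event that all fresh batches also satisfy $F_t(v^*)\in\mathcal A_B(r'_t)$. Then $\Pr(E)\ge1-\tau\ge1/2$.

On $E$, the bag problem is feasible. Hence $F_t(A)\in\mathcal A_B(r'_t)$, where $B$ is the batch in the first fresh slot. This $B$ has the law of an independent batch, and $F_t$ is affine. Proposition 1(b) gives $F_t(\mathbb E[A\mid E])\in\mathcal A(r_{t+1})$.

By (17), $|u_h-\mathbb E[A\mid E]|\le\tau\Delta$. The linear part of $F_t$ is $2^{-t}I$, so upward closure yields

$$F_t(u_h)+\tau\Delta\in\mathcal A(r_{t+1})\qquad(h\ge1). \tag{18}$$

The other two events give $\frac12\hat v_t+\frac12v'\ge\sum_h\lambda_hu_h-\tau\Delta$. By (7),

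$$F_{t+1}(v')=F_t\big(\tfrac12\hat v_t+\tfrac12v'\big)+2\tau\Delta\ \ge\ \sum_h\lambda_h\big(F_t(u_h)+\tau\Delta\big).$$

Convexity, upward closure, and (18) prove (16) for $t+1$.

*Step 4: the tolerances can be removed.* Let $v$ witness (16) at $t=R$. By (17),

$$F_R(v)\le v'':=\bar v+(2R+1)\tau\Delta,$$

so $v''\in\mathcal A(r_R)$. The bound on $v^\circ$ in (17) and the choice of $\zeta$ give

$$\hat v\ge(1-\zeta)v''+\zeta z_0.$$

Scaling the policy for $v''$ by $1-\zeta$ therefore shows that $\hat v\in\mathcal A\big((1-\zeta)\mathcal E(r_R)+\zeta z_0\big)$.

Write $z_0=\mu+\Sigma^{1/2}u$ with $u$ of minimum norm. Since $\mathbb E\|u\|_2^2\le m$, we have $\|u\|_2\le\tau^{-1/2}$ except with probability $m\tau$. In that case, the shifted ellipsoid contains $\mathcal E(r)$ with

$$r=(1-\zeta)r_R-\zeta\tau^{-1/2}\ge(1-2\gamma)r_R\ge\rho,$$

where we used (11). Thus $\hat v\in\mathcal A(\rho)$. Invariance under $\operatorname{range}W$ gives $T\hat x\in\mathcal A(\rho)$, and (15) gives the cost bound.

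The failure probabilities sum to at most

$$Jm\tau^2+\tau+m\tau^2+6mR\tau+m\tau\le10m(R+1)\tau\le\delta.\qquad\square$$

### A.4 Proofs of the extensions and lower bounds

**Lemma 8 (From arbitrary to affine recourse).** *Let $Z$ be log-concave. If $x$ covers $\mu+\Lambda(Z-\mu)$ with probability at least $1-c_0$, where $c_0$ is a sufficiently small absolute constant, then $x$ is $\Lambda/(C\log2m)$-protected.*

**Proof.** Write $Z=\mu+V\xi$, where $V$ is injective and $\xi$ is isotropic and log-concave. Let $\mathcal K$ be the polyhedron of those $\xi$ for which $x$ covers $\mu+\Lambda V\xi$. On $\mathcal K$, choose a nonnegative slack

$$w(\xi)\in Tx-\mu-\Lambda V\xi+\operatorname{range}W.$$

It is integrable by the normalization. Put $\bar w=\mathbb E[w\mid\mathcal K]$ and $\nu=\mathbb E[\xi\mid\mathcal K]$. Cauchy–Schwarz gives $\|\nu\|_2\le2\sqrt{c_0}$.

We claim that $-\nu\in\mathcal K$. Otherwise, separation gives a unit vector $f$ with $f^\top\xi\le2\sqrt{c_0}$ on $\mathcal K$. Then

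$$\tfrac12\mathbb E|f^\top\xi|=\mathbb E(f^\top\xi)_+\le3\sqrt{c_0}.$$

However, Hölder's inequality gives $\mathbb E|f^\top\xi|\ge\|f^\top\xi\|_{L^4}^{-2}$, which is bounded below by an absolute constant. This is a contradiction for small $c_0$. Hence

$$w^0=\tfrac12(\bar w+w(-\nu))\ge\tfrac12\bar w,\qquad w^0\in Tx-\mu+\operatorname{range}W.$$

Let $E=\mathcal K\cap\{w\le(m/c_0)\bar w\}$, so that $\Pr(E)\ge1-2c_0$. Put $\nu'=\mathbb E[\xi\mid E]$ and

$$\Gamma=\mathbb E[\mathbf 1_E(\xi-\nu')(\xi-\nu')^\top].$$

Cauchy–Schwarz and the fourth-moment bound give $\|\nu'\|_2\le C\sqrt{c_0}$ and $\Gamma\succeq(1-C\sqrt{c_0})I\succeq I/2$. Define

$$H=\mathbb E[\mathbf 1_E\,w\,(\xi-\nu')^\top]\,\Gamma^{-1}.$$

The columns of $H+\Lambda V$ lie in $\operatorname{range}W$. Let $q=\log(m/c_0)\ge4$, with conjugate exponent $q'$. For every unit vector $u$,

$$|(Hu)_j|\le\|\mathbf 1_Ew_j\|_{L^{q'}}\,\|(\xi-\nu')^\top\Gamma^{-1}u\|_{L^q}\le(m/c_0)^{1/q}\,\bar w_j\cdot Cq\le C'\log(2m)\,\bar w_j.$$

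Thus $w^0+H\xi$ is the slack of an affine policy at $\mu+\Lambda V\xi$. It is nonnegative whenever $\|\xi\|_2\le1/(2C'\log2m)$. $\square$

**Proof of Corollary 4.** Apply Markov's inequality to the log-concave moment bound of order $\max\{4,\log(m/\epsilon)\}$. For $\rho=C'\log(2m/\epsilon)$ and every $g$, it gives

$$\Pr\{g^\top(Z-\mu)>\rho\sigma(g)\}\le\epsilon/m.$$

By (2) and a union bound, every $\rho$-protected decision covers $Z$ with probability at least $1-\epsilon$. If the constant in $\Lambda$ is large enough, Lemma 8 shows that $x^\star$ is $2\rho$-protected. Theorem 3 with $\eta=1$ completes the proof. $\square$

**Proof of Theorem 5.** Put $\eta'=\eta/10$ and $\rho'=\rho(1+\eta')/(1-\eta')$. Let $K$ be the sample size of Algorithm 1 with parameters $(\rho',\eta',\delta/2)$ and moment parameters $(p,2\kappa)$.

Retrieve the first $K$ pairs whose contexts lie within $\eta'/L_S$ of $s$. By (9) and a Chernoff bound, they exist except with probability $\delta/2$. Conditional on which pairs lie in this ball, the retrieved scenarios are i.i.d. from a mixture of the nearby conditional laws.

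Denote the moments of this mixture by $\bar\mu$ and $\bar\sigma$. Equation (10) and the law of total variance give

$$|g^\top(\bar\mu-\mu_s)|\le\eta'\sigma_s(g),\qquad(1-\eta')\sigma_s(g)\le\bar\sigma(g)\le(1+2\eta')\sigma_s(g).$$

By Minkowski's inequality, the mixture satisfies

$$\|g^\top(Z-\bar\mu)\|_{L^p}\le\big(\kappa(1+\eta')+2\eta'\big)\sigma_s(g)\le2\kappa\bar\sigma(g).$$

Let $\bar{\mathcal E}$ and $\mathcal E_s$ denote the ellipsoids of the mixture and of the conditional law at $s$. Comparing support functions gives

$$\mathcal E_s(\rho)\subseteq\bar{\mathcal E}(\rho'),\qquad\bar{\mathcal E}((1+\eta')\rho')\subseteq\mathcal E_s((1+\eta)\rho).$$

The second inclusion uses $(1+3\eta')(1+\eta')^2/(1-\eta')\le1+10\eta'$ for $\eta'\le0.1$.

The benchmark for the mixture is therefore feasible, and every $(\rho',\eta')$-optimal decision for the mixture is $(\rho,\eta)$-optimal at $s$. Apply Theorem 3. $\square$

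**Proof of Theorem 6.** Put $\Omega=(1+\eta)\rho$, and define $\beta\in(0,1)$ by $\beta^{-2}=2(1+\eta)^2-1$. Then

$$(1+\eta)^2\beta^2=\frac{1+\beta^2}2<1,\qquad \beta^{-1}\le1+2\eta.$$

The relative entropy of $N(0,\beta^2)$ with respect to $N(0,1)$ is

$$I_\eta=\tfrac12(\beta^2-1-\log\beta^2)\le C\log(1+\eta^2).$$

First let $\ell<20$. Minimize $x\in[0,\Omega]$ subject to $x\ge z$. For the laws $N(0,1)$ and $N(0,\beta^2)$, the $(\rho,\eta)$-optimal decisions form the disjoint intervals $[\rho,\Omega]$ and $[\beta\rho,\beta\Omega]$. Pinsker's inequality gives $KI_\eta\ge1/2$.

Now let $\ell\ge20$. Use (4) with $d=\ell$, $a\in\{-1,1\}^\ell$, and $0\le x_0\le\Omega\sqrt\ell$. For $\|\xi\|_\infty\le\Omega$, the decision covers $\xi$ exactly when $a^\top\xi\le x_0$, and the affine policy $y_j=a_j\xi_j$ achieves this.

Draw $\vartheta$ uniformly from $\{-1,1\}^\ell$, and let

$$\xi\sim N\big(0,\ I-(1-\beta^2)\vartheta\vartheta^\top/\ell\big).$$

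Write $o=a^\top\vartheta/\ell$. For $r\le\Omega$, the ellipsoid of radius $r$ lies in $[-\Omega,\Omega]^\ell$. Hence the decision is $r$-protected exactly when

$$x_0\ge r\sqrt{\ell\,(1-(1-\beta^2)o^2)}.$$

In particular, $\mathrm{OPT}(\Omega)=\Omega\beta\sqrt\ell$. A $(\rho,\eta)$-optimal decision must satisfy $1-(1-\beta^2)o^2\le(1+\beta^2)/2$, which is equivalent to $o^2\ge1/2$.

Compare this experiment with one in which the data are standard Gaussian and independent of $\vartheta$. There, Hoeffding's inequality gives $\Pr\{o^2\ge1/2\}\le2e^{-\ell/4}$. The relative entropy between the two joint laws of $\vartheta$ and the data is $KI_\eta$. Data processing therefore gives

$$KI_\eta\ge\tfrac34\big(\ell/4-\log2\big)-\log2\ge\ell/8.$$

For the contextual claim, let $S$ be uniform on the unit ball of $\mathbb R^\alpha$, with query $s=0$. In the constructions above, replace $\beta$ at context $s'$ by $\min\{1,\beta(1+\|s'\|_2)\}$. Conditions (9) and (10) hold with $c_S=L_S=1$.

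The conditional law equals the standard Gaussian unless $\|s'\|_2\le2\eta$. Each pair thus contributes relative entropy at most $(2\eta)^\alpha I_\eta$. The same arguments give $N(2\eta)^\alpha I_\eta\ge c_0(1+\ell)$. $\square$

**Proof of Corollary 7.** Given $\mathcal U$, minimize $x_0$ over the decisions with $a\in\{-1,1\}^d$ that cover all of $\mathcal U$. Apply (ii) to an optimizer of the binary problem at radius $(1+\eta)\rho$, and apply (i) to the returned decision. With probability at least $0.8$, this decision is $(\rho,\eta)$-optimal for the binary instance in the preceding proof. Theorem 6 gives the bound. $\square$
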